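\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\St}{\mathrm{St}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\I}{\mathbb{I}_n}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cY}{\mathcal{Y}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\Ch}{Ch}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\poly}{poly}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

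\title{Algebra Recovery Learns the Kraus Operators of Random Hidden Quantum Markov Models in Polynomial Time When the Alphabet Is Large Enough}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The parameters of a nondegenerate hidden Markov model (HMM) can be learned from its output in polynomial time. For hidden quantum Markov models (HQMMs), likelihood methods come with stationarity guarantees only, and spectral methods return linear models that need not be quantum. We introduce SARI, Spectral Algebra-Recovery Inference, which recovers the Kraus operators themselves. Let the latent dimension $n$ be large, the Kraus rank be $w\le c_0n^2$, and the alphabet size satisfy $C_0w^3\log^2n\le s\le n^{10}$, for absolute constants $c_0,C_0$. For all models outside an $n^{-10}$ fraction of the Stiefel manifold, SARI reads one output sequence of length $\poly(n,1/\varepsilon)$ and returns, with high probability and in polynomial time in real arithmetic, a valid HQMM of the same dimension and Kraus rank. Its Kraus operators are within $\varepsilon$ of the true ones up to the unavoidable symmetries. Its population log-likelihood per symbol is within $\varepsilon$ of the global optimum. No initial guess is needed. The same guarantees hold when an arbitrary HQMM, of any Kraus rank, is interleaved at a known rate of at least $1/s$ with such a random model whose symbols are marked. The main idea is that the multiplication table of the hidden matrix algebra is an approximate leading singular vector of a third-order transfer operator, and this operator can be estimated from the output.
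\end{abstract}

\tableofcontents

\section{Introduction}

Hidden Markov models (HMMs) describe a sequence through an unobserved state that evolves and emits symbols. They are usually fitted by Expectation--Maximization, which can stop at a poor local optimum. There is also a global theory. Under rank conditions, the transition and emission matrices can be recovered in polynomial time by linear algebra \citep{mossel2006,hsu2012}. For models in general position, recovery remains possible with far fewer symbols than states \citep{huang2016}. Some restriction on the model is expected, because the unrestricted problem contains learning parity with noise \citep{mossel2006}.

Hidden quantum Markov models (HQMMs) keep a density matrix as their latent state and update it with Kraus operators \citep{monras2010}. The stacked Kraus operators form a point of a complex Stiefel manifold. Training methods search this manifold by Givens rotations \citep{srinivasan2018}, by constrained gradient steps \citep{adhikary2020}, or by Newton--Schulz orthogonalized momentum \citep{ning2026}. The last of these works bounds the average Riemannian gradient along the iterates. It leaves open whether any efficient method finds the correct model, or even one of nearly maximal likelihood.

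The obstacle is an unknown change of basis. An HQMM is an observable operator model of dimension $n^2$ \citep{jaeger2000,adhikary2020}. Spectral methods estimate such a model with rigorous error bounds when a Hankel matrix is well conditioned \citep{hsu2012,fanizza2023}. However, they recover its operators only up to an arbitrary $n^2\times n^2$ similarity. The result has no Kraus form and may assign negative probabilities. Turning a linear model into a quantum one is the completely positive realization problem of \citet{monras2016}, who characterize feasibility through semidefinite representable cones. A similar gauge freedom occurs in gate set tomography, where it is usually fixed by comparison with known target gates \citep{nielsen2021}. Identifiability is known when the full quantum output is accessible \citep{guta2015}. We have neither a target nor quantum access.

This paper introduces SARI, short for Spectral Algebra-Recovery Inference, which determines the change of basis from the symbols alone. The main findings are the following.

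\begin{itemize}
\item Theorem~\ref{thm:main} treats Haar-random models with large $n$, Kraus rank $w\le c_0n^2$, and alphabet size $C_0w^3\log^2n\le s\le n^{10}$. Except on a set of measure $n^{-10}$, SARI recovers the Kraus operators from one sequence in polynomial time. It also comes within $\varepsilon$ of the global optimum of the population likelihood. For bounded $w$, an alphabet quadratic in the number of qubits suffices. To our knowledge, this is the first polynomial-time guarantee for recovering a random HQMM of growing dimension from its classical output.

\item Theorem~\ref{thm:mixed} shows that only a marked part of the alphabet has to be random. For example, $O(\log^2n)$ unknown random symbols of Kraus rank one, occurring with a known total probability of order $1/\log^2n$, are enough. The other symbols may come from any HQMM of dimension $n$ with a polynomial-size alphabet.

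\item Proposition~\ref{prop:tensor} contains the main new idea. For these models, averaged third tensor powers of the spectral estimates single out the tensor $\tr(XYZ)$, expressed in the unknown basis. The output therefore reveals how hidden states are \emph{multiplied}. Propositions~\ref{prop:algebra} and~\ref{prop:refine} convert this approximate multiplication table into the correct basis.
\end{itemize}

The results are theoretical. The polynomials have large degree, and we report no experiments.

Section~\ref{sec:background} sets up the models. Section~\ref{sec:sari} presents SARI and its guarantees. Section~\ref{sec:conclusion} concludes, and Appendix~\ref{sec:proofs} gives all proofs.

\section{From HMMs to HQMMs}
\label{sec:background}

Subsection~\ref{sec:hmm} recalls how the unknown basis is removed for HMMs. Subsection~\ref{sec:hqmm} formulates the quantum problem.

\subsection{Hidden Markov Models}
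\label{sec:hmm}

An HMM with transition matrix $A$ has symbol operators $T_y=O_yA$, where $O_y$ is the diagonal matrix of emission probabilities of $y$. A spectral method estimates $ST_yS^{-1}$ for an unknown invertible $S$. Summing over $y$ gives $SAS^{-1}$. If $A$ is invertible, one obtains the commuting matrices $SO_yS^{-1}$, and their common eigenvectors reveal the hidden states. This step uses the commutativity of the classical algebra of diagonal matrices. A typical HQMM offers no such commuting family.

\subsection{Hidden Quantum Markov Models}
\label{sec:hqmm}

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and nuclear norms. Let $\cH$ be the real space of Hermitian $n\times n$ matrices, with inner product $\tr(XY)$ and dimension $N=n^2$. A fixed orthonormal basis $(e_a)$ identifies $\cH$ with $\mathbb R^N$ and $\mathbb C^{n\times n}$ with $\mathbb C^N$. Linear maps on $\cH$ are then real $N\times N$ matrices, and their norms and transposes are understood in this sense. Put $e=\I/\sqrt n$ and $\Ad(K)(X)=KXK^\dagger$.

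An $(n,s,w)$-HQMM has Kraus operators $K_{y,q}\in\mathbb C^{n\times n}$, for $y\le s$ and $q\le w$, whose stack $\Gamma$ belongs to
\[
\St(swn,n)=\{\Gamma\in\mathbb C^{swn\times n}:\Gamma^\dagger\Gamma=\I\}.
\]
With $\Phi_y=\sum_q\Ad(K_{y,q})$ and initial density matrix $\rho_0$, a word has probability
\[
P(y_1,\ldots,y_T)=\tr\bigl(\Phi_{y_T}\cdots\Phi_{y_1}(\rho_0)\bigr).
\]

Let $|K\rangle$ denote the vectorization of $K$. The Choi matrix is defined by linear extension of $\Ch(\Ad(K))=|K\rangle\langle K|$. The map $\Ch$ is a Frobenius isometry from linear maps on $\cH$ onto Hermitian $N\times N$ matrices. A map can be written with $w$ Kraus operators exactly when its Choi matrix is positive semidefinite of rank at most $w$.

\begin{definition}[Equivalent models]
Two models are equivalent if
\[
K'_{y,q}=\sum_{q'}(V_y)_{qq'}\,UK_{y,q'}U^\dagger\qquad\text{for all }y,q,
\]
for unitary matrices $U$ and $V_y$, or if this holds with every $K_{y,q'}$ replaced by its entrywise conjugate. We write $\operatorname{dist}(\widehat\Gamma,\Gamma)$ for the least Frobenius distance from $\widehat\Gamma$ to a model equivalent to $\Gamma$.
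\end{definition}

Equivalent models have the same output laws, so no algorithm can distinguish them.

The models considered below have a unique stationary output law $P$. For an estimate $\widehat\Gamma$, let $\widehat P$ be its output law from the state $\I/n$, and define
\[
\mathrm{KL}(\Gamma\,\|\,\widehat\Gamma)=\lim_{T\to\infty}\frac1T\,\E_P\log\frac{P(y_1,\ldots,y_T)}{\widehat P(y_1,\ldots,y_T)}.
\]
Appendix~\ref{app:theorems} shows that the limit exists. It is the amount by which the population negative log-likelihood per symbol exceeds its minimum over all sequence models.

\section{SARI for HQMM Learning}
\label{sec:sari}

Subsection~\ref{sec:algorithm} describes the algorithm. Subsection~\ref{sec:guarantees} states its guarantees.

\subsection{The SARI Algorithm}
\label{sec:algorithm}

We use a setting that covers both theorems. Let $\Gamma$ be an $(n,s,w)$-HQMM, whose symbols we call \emph{reference symbols}. Let $\Gamma'$ be an $(n,s',w')$-HQMM on a disjoint alphabet. The data come from the model
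\begin{equation}
\label{eq:mixed}
\Gamma_\alpha=\begin{pmatrix}\sqrt\alpha\,\Gamma\\ \sqrt{1-\alpha}\,\Gamma'\end{pmatrix},
\qquad \frac1s\le\alpha\le1,\quad s'\le n^{10},\quad w'\le n^2.
\end{equation}
When $\alpha=1$, we omit $\Gamma'$. The algorithm knows the sizes, $\alpha$, and which symbols are reference symbols. It knows none of the Kraus operators.

We use $y$ for a reference symbol and $z$ for any symbol. Let $\Phi_z$ be the symbol maps of $\Gamma_\alpha$, and put $\Psi_z=(s/\alpha)\Phi_z$. Thus $\Psi_y=s\sum_q\Ad(K_{y,q})$ depends only on $\Gamma$. For absolute constants $c_1$ and $C_2$, set
\[
\delta=\frac{c_1}{w},\qquad k=\lceil C_2\log n\rceil,\qquad
\ell=\Bigl\lceil\frac{4\log(2N)}{\log s}\Bigr\rceil.
\]
Partition the reference symbols into fixed groups $\cY_1,\ldots,\cY_k$ of sizes $m_j\ge m:=\lfloor s/k\rfloor$. Define the centered maps
\begin{equation}
\label{eq:center}
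D_y=\sqrt w\Bigl(\Psi_y-\frac1{m_j}\sum_{y'\in\cY_j}\Psi_{y'}\Bigr),\qquad y\in\cY_j.
\end{equation}

\subsubsection{Spectral Estimation}

Let $r=\sqrt n\,\rho_\infty$, where $\rho_\infty$ is the stationary state. For a reference word $\mathbf u$ of length $\ell$, write $D_{\mathbf u}=D_{u_1}\cdots D_{u_\ell}$. Consider the Hankel matrices
\begin{equation}
\label{eq:hankel}
H(\mathbf u,\mathbf v)=s^{-\ell}e^TD_{\mathbf u}D_{\mathbf v}r,\qquad
H_z(\mathbf u,\mathbf v)=s^{-\ell}e^TD_{\mathbf u}\Psi_zD_{\mathbf v}r.
\end{equation}
The stationary probability of $z_1,\ldots,z_t$ is $(\alpha/s)^te^T\Psi_{z_t}\cdots\Psi_{z_1}r$. Hence each entry in \eqref{eq:hankel} is a known linear combination of word probabilities. Substituting empirical frequencies gives $\widehat H$ and $\widehat H_z$. Let $\widehat U,\widehat V$ contain the leading $N$ left and right singular vectors of $\widehat H$, and set
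\begin{equation}
\label{eq:spectral}
\widehat A_z=(\widehat U^T\widehat H_z\widehat V)(\widehat U^T\widehat H\widehat V)^{-1}.
\end{equation}
This is the usual spectral estimator \citep{hsu2012}, applied to centered words.

\subsubsection{Recovering the Multiplication Tensor}

We identify a three-tensor $\mu$ with the bilinear product $\mu(e_a,e_b)=\sum_c\mu_{abc}e_c$. The tensor we seek is
\[
\mu_0(x,x')=x\cdot x':=\frac{xx'}{\sqrt n},\qquad(\mu_0)_{abc}=\frac{\tr(e_ae_be_c)}{\sqrt n}.
\]
There are three real targets, each in its own tensor space:
\[
\theta_0=\Id\in\operatorname{Sym}^2\cH,\qquad
\theta_+=\operatorname{Re}\mu_0\in\operatorname{Sym}^3\cH,\qquad
\theta_-=\operatorname{Im}\mu_0\in{\textstyle\bigwedge^3}\cH.
\]
On each space, of tensor order $p\in\{2,3\}$, define
\begin{equation}
\label{eq:transfer}
M_j=\frac{w^{(p-2)/2}}{m_j}\sum_{y\in\cY_j}D_y^{\otimes p}.
\end{equation}
SARI forms $\widehat M_j$ by using $\widehat A_y$ in place of $\Psi_y$ in \eqref{eq:center} and \eqref{eq:transfer}. It computes the leading left singular vectors $u_0,u_+,u_-$ of $\widehat M_k\cdots\widehat M_1$ on the three spaces. With the sign of $u_0$ chosen to make its trace positive, it sets
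\begin{equation}
\label{eq:mu}
W=u_0^{-1/2},\qquad
\widehat\theta_\pm=\|\theta_\pm\|_F\frac{W^{\otimes3}u_\pm}{\|W^{\otimes3}u_\pm\|_F},\qquad
\widehat\mu=\widehat\theta_++i\widehat\theta_-.
\end{equation}

The product $\widehat\mu$ is only approximately associative. Algorithm~\ref{alg:algebra} corrects it with the maps
\begin{align}
\mathcal F(\mu)(x,x')&=\mu(x,x')+\sum_a\mu\Bigl(e_a,\ \mu(\mu(e_a,x),x')-\mu(e_a,\mu(x,x'))\Bigr),\label{eq:newton}\\
\mu^\sharp(x,x')&=\mu(x'^\dagger,x^\dagger)^\dagger.\notag
\end{align}
It then reads off an $n$-dimensional representation $\pi$. Formula \eqref{eq:newton} is the standard cohomological correction of an almost associative product; see \citet{johnson1977} and \citet[Section~2]{kitaev2024}. Kitaev notes that a naive implementation loses a dimension factor, and proves a dimension-free existence theorem by another route. Our input is close to an exact product in a norm for which \eqref{eq:newton} itself has dimension-free bounds.

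\subsubsection{Low-Rank Refinement and Normalization}

The maps $A_z=(\pi W)\widehat A_z(\pi W)^{-1}$ are in nearly the correct basis. The remaining error does not vanish with more data, so SARI removes it using the Kraus rank.

For an invertible map $S$ on $\cH$, let $P_y(S)$ project onto the leading $w$ eigenvectors of $\Ch(SA_yS^{-1})$, and write $P^\perp$ for the complement of a projector $P$. Define
\[
\Res(S)=\bigl(P_y(S)^\perp\Ch(SA_yS^{-1})P_y(S)^\perp\bigr)_{y\le s}.
\]
Such tuples carry the norm $\|(J_y)\|_{\rm av}^2=s^{-1}\sum_y\|J_y\|_F^2$. Conjugation by $\Ad(X)$ preserves Kraus rank. We therefore exclude the corresponding directions
\[
\cG=\{x\mapsto Fx+xF^\dagger:F\in\mathbb C^{n\times n}\}.
\]
Let $\Pi$ be the orthogonal projection onto $\cG^\perp$. On $\cG^\perp$, define
\[
\widehat\cL Z=\bigl(P_y(\Id)^\perp\Ch(ZA_y-A_yZ)P_y(\Id)^\perp\bigr)_{y\le s},
\]
and let $\widehat\cL^+$ be its pseudoinverse. Starting from $S=\Id$, SARI iterates
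\begin{equation}
\label{eq:refine}
S\leftarrow\Id+\clip\bigl(\Pi(S-\Id)-\widehat\cL^+\Res(S)\bigr).
\end{equation}
Here $\clip$ caps singular values at $C_3\delta$, for an absolute constant $C_3$.

Finally, SARI factors the Choi matrices, adds a small random perturbation, and returns to the Stiefel manifold by a similarity and a rescaling. The perturbation is used to prove the likelihood bound, since small parameter error alone need not control the logarithms of small probabilities. For target error $\varepsilon$ and failure probability $\eta$, we take
\[
\sigma=\varepsilon\eta\,n^{-C_4},\qquad \xi=(\sigma\eta\,n^{-C_4})^2,
\]
with $C_4$ a large absolute constant.

\begin{algorithm}[ht]
\small
\caption{SARI for HQMM Learning}
\label{alg:sari}
\begin{algorithmic}[1]
\Require One output sequence, the model sizes, $\alpha$, the reference alphabet, $\varepsilon$, $\eta$
\State Compute $\widehat A_z$ by \eqref{eq:spectral}, and $W,\widehat\mu$ by \eqref{eq:mu}
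\State Compute $\pi$ from $\widehat\mu$ by Algorithm~\ref{alg:algebra}, and set $A_z=(\pi W)\widehat A_z(\pi W)^{-1}$
\State Set $S=\Id$ and apply \eqref{eq:refine} $\lceil\log_2(1/\xi)\rceil$ times
\State For each $z$, keep the leading $w$ (or $w'$) eigenpairs of $(\alpha/s)\Ch(SA_zS^{-1})$, replacing negative eigenvalues by zero
\State Reshape the eigenvectors, scale them by the square roots of the eigenvalues, and stack them into $\Lambda$
\State Replace $\Lambda$ by $\Lambda+\sigma\Xi$, where $\Xi$ is uniform in the complex Frobenius unit ball
\State Find the leading eigenpair $(\omega,Y)$ of $Y\mapsto\sum_{z,q}\Lambda_{z,q}^\dagger Y\Lambda_{z,q}$, with $\tr Y>0$
\State \Return the stack $\widehat\Gamma$ of $\widehat K_{z,q}=\omega^{-1/2}Y^{1/2}\Lambda_{z,q}Y^{-1/2}$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\small
\caption{Algebra Recovery}
\label{alg:algebra}
\begin{algorithmic}[1]
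\Require A product $\mu$ on $\mathbb C^N$, and $\eta$
\State Repeat $\mu\leftarrow\frac12\bigl(\mathcal F(\mu)+\mathcal F(\mu)^\sharp\bigr)$ for $\lceil C_4\log(n/\eta)\rceil$ steps
\State Set $\kappa_{ab}=\operatorname{Re}\tr\bigl(\mu(e_a,\cdot)\circ\mu(e_b,\cdot)\bigr)$ and $\nu(x,x')=\kappa^{1/2}\mu(\kappa^{-1/2}x,\kappa^{-1/2}x')$
\State Draw a standard Gaussian $x_0\in\cH$
\State Let $V\in\mathbb C^{N\times n}$ contain the leading $n$ orthonormal eigenvectors of the Hermitian part of $\nu(\cdot,x_0)$
\State \Return the map $\pi$ sending $x\in\cH$ to the Hermitian part of $\sqrt n\,V^\dagger\nu(x,\cdot)V$
\end{algorithmic}
\end{algorithm}

\subsection{Mathematical Guarantees}
\label{sec:guarantees}

Running time is counted in real arithmetic. Eigenvalue and singular value decompositions have polynomial cost, and Gaussian and uniform samples are available. The letters $C,c$ denote positive absolute constants that may change from line to line.

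\begin{assumption}[Model sizes]
\label{as:size}
For suitable absolute constants $n_0,c_0,C_0>0$,
\[
n\ge n_0,\qquad 1\le w\le c_0n^2,\qquad C_0w^3\log^2n\le s\le n^{10}.
\]
\end{assumption}

Under Assumption~\ref{as:size}, Lemma~\ref{lem:good} defines a set $\mathcal S\subset\St(swn,n)$ of Haar measure at least $1-n^{-10}$. Propositions~\ref{prop:spectral}, \ref{prop:tensor} and~\ref{prop:refine} assume these sizes, $\Gamma\in\mathcal S$, and data from \eqref{eq:mixed}. The first proposition shows that the spectral step is well conditioned.

\begin{proposition}[Spectral estimation]
\label{prop:spectral}
Given a sequence of length $n^C/(\eta\xi^2)$ from any initial state, with probability at least $1-\eta/4$ there is an invertible $S_0$ such that
\[
\|S_0\|\,\|S_0^{-1}\|\le n^{C_1},\qquad
\|S_0^{-1}\widehat A_zS_0-\Psi_z\|\le\xi\quad\text{for every }z.
\]
The absolute constant $C_1$ does not depend on $C_2$.
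\end{proposition}

For a three-tensor $\mu$, let $\|\mu\|_\flat$ be the largest operator norm of its three $N\times N^2$ flattenings. For a two-tensor, let $\|\cdot\|_\flat$ be the operator norm. Write $\mu^g(x,x')=g^{-1}\mu(gx,gx')$ for a change of basis. Let $\mathsf T$ be the orthogonal map on $\cH$ that transposes an $n\times n$ matrix.

\begin{proposition}[The output reveals the product]
\label{prop:tensor}
Suppose the conclusion of Proposition~\ref{prop:spectral} holds. Then there are an orthogonal map $O$, a real $a\ne0$, and $R\in\{\Id,\mathsf T\}$ such that
\[
\|\widehat\mu-\mu_0^O\|_\flat\le C\delta,\qquad\|aOWS_0-R\|\le C\delta.
\]
\end{proposition}

\begin{proposition}[Algebra recovery]
\label{prop:algebra}
Suppose $\|\mu-\mu_0^O\|_\flat\le\delta'$, where $O$ is orthogonal and $n^{-2}\le\delta'\le c$. With probability at least $1-\eta/4$, Algorithm~\ref{alg:algebra} returns $\pi$ with $\|\pi-\Ad(U)O\|\le C\delta'$ for some unitary $U$.
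\end{proposition}

\begin{proposition}[Refinement]
\label{prop:refine}
Suppose the conclusions of Propositions~\ref{prop:spectral}--\ref{prop:algebra} hold, the last with $\mu=\widehat\mu$ and $\delta'=C\delta$. Then there are a model equivalent to $\Gamma_\alpha$, with rescaled maps $\Psi'_z$, and a matrix $X$ with $\|X-\I\|\le1/2$, such that the final iterate of \eqref{eq:refine} satisfies
\[
\|SA_zS^{-1}-\Ad(X)\Psi'_z\Ad(X)^{-1}\|\le n^C\xi\quad\text{for every }z.
\]
\end{proposition}

These four statements yield the main results.

\begin{theorem}[Learning random HQMMs]
\label{thm:main}
Under Assumption~\ref{as:size}, there is a set $\mathcal S\subset\St(swn,n)$ of Haar measure at least $1-n^{-10}$ with the following property. Let $\Gamma\in\mathcal S$ and $\varepsilon,\eta\in(0,1/2)$. Given one output sequence of length $\poly(n,1/\varepsilon,1/\eta)$ from any initial state, SARI runs in time $\poly(n,1/\varepsilon,1/\eta)$. With probability at least $1-\eta$, it returns $\widehat\Gamma\in\St(swn,n)$ such that
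\[
\operatorname{dist}(\widehat\Gamma,\Gamma)\le\varepsilon
\qquad\text{and}\qquad
\mathrm{KL}(\Gamma\,\|\,\widehat\Gamma)\le\varepsilon.
\]
\end{theorem}

\begin{theorem}[Arbitrary HQMMs with random reference symbols]
\label{thm:mixed}
Let Assumption~\ref{as:size} hold and let $\Gamma\in\mathcal S$. Let $\Gamma'$ and $\alpha$ be as in \eqref{eq:mixed}; the model $\Gamma'$ is arbitrary and may depend on $\Gamma$. Suppose the sizes, $\alpha$, and the reference alphabet are known. Then, given an output sequence of $\Gamma_\alpha$, all conclusions of Theorem~\ref{thm:main} hold for $\Gamma_\alpha$. The returned HQMM has dimension $n$ and the same number of Kraus operators for each symbol as $\Gamma_\alpha$.
\end{theorem}

\begin{remark}[Interpretation of the guarantees]
Theorem~\ref{thm:main} solves the population version of the Stiefel optimization problem of \citet{adhikary2020} and \citet{ning2026} to global accuracy $\varepsilon$, for data generated by a model in $\mathcal S$. Mixing and Hankel conditioning are proved, not assumed. In Theorem~\ref{thm:mixed}, one may take $w=1$, $s=\lceil C_0\log^2n\rceil$ and $\alpha=1/s$, while $\Gamma'$ may be binary, classical, or of full Kraus rank. The data must include the reference symbols. The theorem makes no claim about learning $\Gamma'$ from its own output.
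\end{remark}

\begin{remark}[The bound on the Kraus rank]
The condition $w\le c_0n^2$ has the right order. If $w=n^2$, all Choi matrices are almost surely positive definite. Conjugation by any trace-preserving linear map near $\Id$ then gives another HQMM with the same stationary output. For $s\ge3$, almost surely only scalars commute with all symbol maps. These models therefore form a family of dimension $n^4-n^2$, whereas unitary changes of basis account for only $n^2-1$ dimensions.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

For the sizes in Assumption~\ref{as:size}, the classical output of a typical HQMM determines its Kraus operators in a computationally efficient way. SARI first learns a linear model, then recovers the hidden matrix product, and finally uses low Kraus rank to remove the remaining error. It returns a valid HQMM whose population likelihood is within $\varepsilon$ per symbol of the global optimum. The same procedure recovers arbitrary symbol maps when they are observed together with marked random ones.

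Two questions about the alphabet remain open. The first is whether a fixed alphabet suffices as $n$ grows. The second concerns the exponent of $w$. The third-order signal has size $w^{-1/2}$, and its fluctuations have size roughly $s^{-1/2}$. This suggests that $s$ nearly linear in $w$ may be enough, but our refinement argument requires $w^3$.

\appendix
\section{Proofs}
\label{sec:proofs}

Subsection~\ref{app:good} constructs $\mathcal S$. The following subsections prove the four propositions and the two theorems.

We first fix $c_1$ small, then $C_2$ large, then $c_0$ small, and finally $C_0,C_4,n_0$ large. Constants that multiply $\delta$, including $C_3$, do not depend on these choices. Since $c_0$ is small compared with $c_1$, the quantity $n^{-2}$ is a small multiple of $\delta$ at most.

We use the following standard facts.
\begin{itemize}
\item An $a\times b$ standard complex Gaussian matrix, $a\ge b$, has all singular values within $C(\sqrt b+t)$ of $\sqrt a$ with probability at least $1-2e^{-t^2}$ \citep{vershynin2018}.
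\item Suppose a Hermitian matrix $J$ has a gap $g$ after its $j$ largest eigenvalues and $J'$ is Hermitian with $\|J'-J\|\le g/4$. Their leading rank-$j$ projectors differ by at most $C\|J'-J\|/g$ \citep{davis1970}.
\item The product $\sigma_1(L)\sigma_2(L)$ of the two largest singular values is the norm of the exterior square of $L$. In particular, it is submultiplicative.
\end{itemize}

\subsection{The Set of Typical Models}
\label{app:good}

In terms of matrix units, $\sum_ae_a\otimes e_a=\sum_{i,j}E_{ij}\otimes E_{ji}$. Consequently
\begin{equation}
\label{eq:casimir}
\sum_ae_axe_a=\tr(x)\I,\qquad\sum_ae_a\otimes e_ax=\sum_axe_a\otimes e_a.
\end{equation}
It follows that each flattening of $\mu_0$ has orthonormal rows and that $\sum_{a,b,c}(\mu_0)_{abc}^2=1$. Thus $\|\mu_0\|_\flat=1$ and $\|\theta_\pm\|_F^2=(n^2\pm1)/2$. For each target $\theta$ and each two- or three-tensor $E$,
\begin{equation}
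\label{eq:norms}
\|\theta\|_\flat\le1,\qquad n/2\le\|\theta\|_F\le n,\qquad\|E\|_\flat\le\|E\|_F\le n\|E\|_\flat.
\end{equation}
Applying a matrix $L$ to one index increases $\|\cdot\|_\flat$ by a factor of at most $\|L\|$. Let $\mathsf P_\theta$ be the orthogonal projection onto the line through $\theta$.

A \emph{Ginibre matrix} is an $n\times n$ matrix of independent centered complex Gaussians of variance $1/n$. The norm bound in the next lemma follows the argument of \citet{haagerup1999} and \citet{pisier2012}. Averages of tensor powers also underlie the tensor product expanders of \citet{hastings2009}. Here we use their leading vectors to identify an unknown algebra.

\begin{lemma}
\label{lem:moments}
Let $G_1,\ldots,G_v$ be independent Ginibre matrices and $B=v^{-1/2}\sum_q(\Ad(G_q)-ee^T)$. Then $\E B=0$, $(\E\|B\|^{2n})^{1/(2n)}\le C$, and
\[
\E B^{\otimes2}=\mathsf P_{\theta_0},\qquad
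\sqrt v\,\E B^{\otimes3}=(1+n^{-2})\mathsf P_{\theta_+}+(1-n^{-2})\mathsf P_{\theta_-}.
\]
\end{lemma}

\begin{proof}
The $(a,a')$ entry of $\Ad(G)$ is the quadratic form $\langle G|e_a\otimes e_{a'}^T|G\rangle$. Quadratic forms in $G$ with matrices $F_1,F_2,F_3$ have first, second and third joint cumulants
\[
n^{-1}\tr F_1,\qquad n^{-2}\tr(F_1F_2),\qquad n^{-3}\bigl(\tr(F_1F_2F_3)+\tr(F_1F_3F_2)\bigr).
\]
Hence $\E\Ad(G)=ee^T$ and $\E B_{aa'}B_{bb'}=n^{-2}\mathbf 1_{a=b}\mathbf 1_{a'=b'}$. Likewise,
\[
\sqrt v\,\E B_{aa'}B_{bb'}B_{cc'}=2n^{-2}\operatorname{Re}\bigl[(\mu_0)_{abc}\overline{(\mu_0)_{a'b'c'}}\bigr].
\]
The last matrix is $2n^{-2}(\theta_+\theta_+^T+\theta_-\theta_-^T)$. This proves the moment formulas.

For the norm bound, identify $\Ad(G)$ with $G\otimes\overline G$ and take independent copies $G'_q$. With $G^\pm=(G\pm G')/\sqrt2$,
\[
G\otimes\overline G-G'\otimes\overline{G'}=G^+\otimes\overline{G^-}+G^-\otimes\overline{G^+}.
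\]
By Jensen's inequality, the $L^{2n}$ norm of $\sqrt v\|B\|$ is at most twice that of $\|\sum_qG_q\otimes\overline{G'_q}\|$. Put
\[
b(\mathbf q)=\E\tr(G_{q_1}^\dagger G_{q_2}\cdots G_{q_{2n-1}}^\dagger G_{q_{2n}}),\qquad b_0=\E\tr(G^\dagger G)^n\le nC^{2n}.
\]
Wick's formula gives $0\le b(\mathbf q)\le b_0$. Also $\sum_{\mathbf q}b(\mathbf q)=v^nb_0$, because $\sum_qG_q$ has the law of $\sqrt v\,G$. Therefore
\[
\E\Bigl\|\sum_qG_q\otimes\overline{G'_q}\Bigr\|^{2n}\le\sum_{\mathbf q}b(\mathbf q)^2\le v^nb_0^2.\qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:average}
Let $X_1,\ldots,X_v$ be i.i.d.\ matrices with both dimensions at most $n^6$. Suppose $(\E\|X_1\|^t)^{1/t}\le b$ for $t=2\lceil\log n\rceil$. With probability at least $1-n^{-20}$,
\[
\Bigl\|\frac1v\sum_iX_i-\E X_1\Bigr\|\le Cb\sqrt{\frac{\log n}{v}}.
\]
\end{lemma}

\begin{proof}
For fixed matrices and independent signs $\epsilon_i$, the noncommutative Khintchine inequality \citep{lustpiquard1991} gives
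\[
\Bigl(\E_\epsilon\Bigl\|\sum_i\epsilon_iX_i\Bigr\|^t\Bigr)^{1/t}\le C\sqrt t\,n^{6/t}\Bigl(\sum_i\|X_i\|^2\Bigr)^{1/2}.
\]
Symmetrization and Minkowski's inequality bound the $L^t$ norm of the deviation by $Cb\sqrt{t/v}$. Apply Markov's inequality at $e^{10}$ times this bound.
\end{proof}

\begin{lemma}
\label{lem:good}
Let Assumption~\ref{as:size} hold and put $\lambda=s^{-1/4}/8$. There is a set $\mathcal S$ of Haar measure at least $1-n^{-10}$ on which one can write
\[
K_{y,q}=(sw)^{-1/2}G_{y,q}Q_j,\qquad y\in\cY_j,
\]
so that the following hold, with $\Psi_y^\circ=w^{-1}\sum_q\Ad(G_{y,q})$.
\begin{enumerate}
\item[(a)] $\|Q_j-\I\|\le\delta$ and $\|\Psi_y^\circ\|,\|D_y\|\le C$. The matrix $\Ch(\Psi_y^\circ)$ has rank $w$, and its nonzero eigenvalues lie in $[n/(2w),2n/w]$.
\item[(b)] The maps $\overline\Psi=s^{-1}\sum_y\Psi_y$ and $\cM(Z)=s^{-1}\sum_yD_yZD_y^T$ satisfy
\[
\|\overline\Psi-ee^T\|,\quad\|\cM-\mathsf P_{\theta_0}\|,\quad\|\cM(\Id)-\Id\|,\quad\|\cM^T(\Id)-\Id\|\ \le\lambda.
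\]
\item[(c)] For each target $\theta$ and each $j\le k$, with $x_{j-1}=M_{j-1}\cdots M_1\theta$,
\[
\|M_j-\mathsf P_\theta\|\le\delta,\qquad\|(M_j-\mathsf P_\theta)x_{j-1}\|_\flat\le\delta\|x_{j-1}\|_\flat.
\]
\item[(d)] Let $P_y^\circ$ project onto the range of $\Ch(\Psi_y^\circ)$. The map
\[
\cL Z=\bigl(P_y^{\circ\perp}\Ch(Z\Psi_y^\circ-\Psi_y^\circ Z)P_y^{\circ\perp}\bigr)_{y\le s}
\]
vanishes on $\cG$, and $\|\cL Z\|_{\rm av}\ge\|Z\|_F/\sqrt{2w}$ for $Z\in\cG^\perp$.
\end{enumerate}
Norms of operators on tensor spaces are those induced by $\|\cdot\|_F$.
\end{lemma}

\begin{proof}
\emph{Coupling.} Take an auxiliary Haar stack. Let $R_j$ be the positive polar factor of its block of rows belonging to $\cY_j$. Independently, draw Ginibre matrices $G_{y,q}$, and let $\mathbf G_j$ stack those of group $j$. Define the $j$th block of $\Gamma$ as
\[
\mathbf G_j(\mathbf G_j^\dagger\mathbf G_j)^{-1/2}R_j.
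\]
This has the same law as multiplying each auxiliary block by an independent Haar unitary. Thus $\Gamma$ is Haar distributed, and it has the stated form with $Q_j=\sqrt{sw}\,(\mathbf G_j^\dagger\mathbf G_j)^{-1/2}R_j$.

\emph{Part (a).} The auxiliary stack is the polar factor of a Gaussian matrix. The singular value bounds therefore give, except with probability $n^Ce^{-cn}$,
\[
\mathbf G_j^\dagger\mathbf G_j=m_jw\bigl(\I+O((mw)^{-1/2})\bigr),\qquad
R_j^2=\frac{m_j}{s}\bigl(\I+O((mw)^{-1/2})\bigr).
\]
Hence $\|Q_j-\I\|\le C/\sqrt{mw}\le\delta$. The same bounds, applied to the $n^2\times w$ matrix with columns $|G_{y,q}\rangle$, give the Choi eigenvalues.

Put $B_y=\sqrt w(\Psi_y^\circ-ee^T)$, and let $\overline B_j$ be its average over $\cY_j$. Lemma~\ref{lem:moments}, with $v=w$ and $v=m_jw$, gives $\|B_y\|\le C$ and $\|\overline B_j\|\le C/\sqrt m$, again except with probability $n^Ce^{-cn}$. Since $\Psi_y=\Psi_y^\circ\Ad(Q_j)$, we have $D_y=(B_y-\overline B_j)\Ad(Q_j)$. Therefore
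\begin{equation}
\label{eq:coupling}
\|D_y-B_y\|\le C/\sqrt m,\qquad\|\overline\Psi-ee^T\|\le C/\sqrt m.
\end{equation}

\emph{Part (b).} Apply Lemmas~\ref{lem:moments} and~\ref{lem:average} to $B_y^{\otimes2}$, $B_yB_y^T$ and $B_y^TB_y$. Their averages are within $C\sqrt{\log n/s}$ of $\mathsf P_{\theta_0}$, $\Id$ and $\Id$. Replacing $B_y$ by $D_y$ costs $C/\sqrt m\le C\sqrt{k/s}$. Since $\sqrt{\log n/s}\le(C_0s)^{-1/4}$, the total is at most $\lambda$ for large $C_0$. The same bounds hold with $B_y$ in place of $D_y$, and $\|s^{-1}\sum_yB_y\|\le\lambda$.

\emph{Part (c).} Define $M_j^\circ$ by using $B_y$ in \eqref{eq:transfer}. On its tensor space, $\E M_j^\circ=(1+O(n^{-2}))\mathsf P_\theta$. The tensor $x_{j-1}$ depends only on the auxiliary stack and the earlier groups, so it is independent of $M_j^\circ$. Condition on $x_{j-1}$. Apply Lemma~\ref{lem:average} to $M_j^\circ$ and to each flattening of $M_j^\circ x_{j-1}$. The deviations are at most
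\[
C\sqrt{w\log n/m}\qquad\text{and}\qquad C\sqrt{w\log n/m}\,\|x_{j-1}\|_\flat.
\]
By \eqref{eq:coupling}, $M_j-M_j^\circ$ has norm at most $C\sqrt{w/m}$ for both $\|\cdot\|_F$ and $\|\cdot\|_\flat$. By \eqref{eq:norms}, $\mathsf P_\theta$ has norm at most $2$ for $\|\cdot\|_\flat$. Since $m\ge C_0w^3\log n/(4C_2)$, these errors sum to at most $\delta$.

\emph{Part (d).} If $Z(x)=Fx+xF^\dagger$, then $\Ch(Z\Psi_y^\circ-\Psi_y^\circ Z)$ is the sum of
\[
\frac1w\sum_q|FG_{y,q}-G_{y,q}F\rangle\langle G_{y,q}|
\]
and its adjoint. Hence $\cL Z=0$.

For the lower bound, define the nonnegative quadratic form
\[
t_y(L)=\|L\|_F^2-\|P_y^{\circ\perp}\Ch(L)P_y^{\circ\perp}\|_F^2.
\]
Let $\mathcal E_y$ be the event that the eigenvalue bounds in (a) hold for $y$ and that $\|G_{y,q}\|\le C$ for all $q$. All these events hold except with probability $n^Ce^{-cn}$. On $\mathcal E_y$,
\begin{equation}
\label{eq:tangent}
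t_y(L)\le2\|\Ch(L)P_y^\circ\|_F^2\le\frac4n\sum_q\bigl\|\Ch(L)|G_{y,q}\rangle\bigr\|^2.
\end{equation}
We claim that for every fixed map $L$ and every fixed $Z\in\cG^\perp$,
\begin{equation}
\label{eq:tangentmean}
\E\mathbf 1_{\mathcal E_y}t_y(L)\le\frac{Cw}{n^2}\|L\|_F^2,\qquad
\E\mathbf 1_{\mathcal E_y}\bigl(t_y(ZB_y)+t_y(B_yZ)\bigr)\le\frac{Cw}{n^2}\|Z\|_F^2.
\end{equation}
The first inequality holds because $|G_{y,q}\rangle$ has covariance $1/n$ times the identity.

For the second, note that $Z\in\cG^\perp$ is equivalent to $\Ch(Z)|\I\rangle=0$. Thus $Z=\sum_i\beta_i\Ad(F_i)$, with orthonormal traceless $F_i$ and $\sum_i\beta_i^2=\|Z\|_F^2$. Fix $q$, put $G=G_{y,q}$, and write $B_y=B'+w^{-1/2}\Ad(G)$. The map $B'$ is independent of $G$, and $\E B'B'^T=(1-1/w)\Id+ee^T/w\preceq\Id$. Therefore
\[
\E\|\Ch(ZB')|G\rangle\|^2\le\|Z\|_F^2/n.
\]
The vector $\Ch(Z\Ad(G))|G\rangle$ is the vectorization of $\bigl(\sum_i\beta_i\tr(F_i^\dagger GG^\dagger)F_i\bigr)G$. Since $F_i$ is traceless, $\E|\tr(F_i^\dagger GG^\dagger)|^2=1/n$. Its expected squared norm on $\mathcal E_y$ is therefore at most $C\|Z\|_F^2/n$. With \eqref{eq:tangent}, this proves the bound for $ZB_y$. Transposing maps on $\cH$ preserves $\cG$ and replaces each $G_{y,q}$ by $G_{y,q}^\dagger$, which has the same law. This gives the bound for $B_yZ$.

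The quadratic forms in \eqref{eq:tangentmean} have dimension at most $n^4$ and norm at most $1+2\|B_y\|^2$. Apply Lemma~\ref{lem:average} to their matrices. For small $c_0$ and large $C_0$, their averages over $y$ have norm at most $1/12$.

Now let $Z\in\cG^\perp$ and $L=\sqrt w(Zee^T-ee^TZ)$, so that
\[
\sqrt w(Z\Psi_y^\circ-\Psi_y^\circ Z)=L+ZB_y-B_yZ.
\]
Since $\Id\in\cG$, we have $\mathsf P_{\theta_0}Z=0$. Also $\langle ZB_y,B_yZ\rangle=\langle Z,B_yZB_y^T\rangle$. The bounds for $B_y$ from part (b) give
\[
\frac1s\sum_y\|L+ZB_y-B_yZ\|_F^2
\ge\|L\|_F^2-4\lambda\|L\|_F\|Z\|_F+(2-4\lambda)\|Z\|_F^2
\ge\tfrac12\|L\|_F^2+\|Z\|_F^2.
\]
The average of $t_y(L+ZB_y-B_yZ)$ is at most $(\|L\|_F^2+\|Z\|_F^2)/4$. Subtracting proves (d).

The total failure probability is at most $Ckn^{-20}+n^Ce^{-cn}\le n^{-10}$. Let $\mathcal S$ be the set of stacks admitting a representation with (a)--(d). This set is semialgebraic, hence measurable.
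\end{proof}

\subsection{Proof of Proposition~\ref{prop:spectral}}

The choice of $\ell$ gives
\begin{equation}
\label{eq:ell}
(8\lambda)^\ell\le\frac1{2N},\qquad 8^\ell\le s^\ell\le16n^{18}.
\end{equation}

\begin{lemma}
\label{lem:mixing}
Let $\Phi=\sum_z\Phi_z$ and $\gamma=\alpha^\ell/(2\ell)\ge n^{-C}$. For any density matrices $\rho,\rho'$,
\[
\|\Phi^t(\rho-\rho')\|_1\le4(1-\gamma)^t.
\]
In particular, the stationary state is unique.
\end{lemma}

\begin{proof}
The map $\overline\Psi$ is a channel, that is, a completely positive trace-preserving map. For traceless $x\in\cH$, Lemma~\ref{lem:good}(b) gives $\|\overline\Psi^\ell x\|_1\le\sqrt n\lambda^\ell\|x\|_F\le\|x\|_1/2$. The channel $\Phi^\ell$ is a convex combination of $\overline\Psi^\ell$, with weight $\alpha^\ell$, and another channel. It therefore contracts traceless Hermitian matrices in nuclear norm by $1-\alpha^\ell/2$. Iterating proves the claim.
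\end{proof}

\begin{lemma}
\label{lem:hankel}
For all unit vectors $x,x'\in\cH$,
\[
s^{-\ell}\sum_{\mathbf u}(x^TD_{\mathbf u}x')^2\ge\frac{8^{-\ell}}{2N}.
\]
\end{lemma}

\begin{proof}
Put $L=\cM^\ell$. The left side equals $\langle xx^T,L(x'x'^T)\rangle$. Lemma~\ref{lem:good}(b) gives $\sigma_1(L)\sigma_2(L)\le(2\lambda)^\ell$. Testing the exterior square of $L$ yields
\[
\bigl|\langle\Id,L(\Id)\rangle\langle xx^T,L(x'x'^T)\rangle
-\langle xx^T,L(\Id)\rangle\langle\Id,L(x'x'^T)\rangle\bigr|\le N(2\lambda)^\ell.
\]
Both $\cM$ and $\cM^T$ preserve the semidefinite order and send $\Id$ between $\Id/2$ and $2\,\Id$. Hence the subtracted product is at least $4^{-\ell}$, and $\langle\Id,L(\Id)\rangle\le N2^\ell$. By \eqref{eq:ell}, the right side is at most $4^{-\ell}/2$. Rearranging proves the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:spectral}]
Let $\mathsf L$ have rows $s^{-\ell/2}e^TD_{\mathbf u}$, and let $\mathsf R$ have columns $s^{-\ell/2}D_{\mathbf v}r$. Then $H=\mathsf L\mathsf R$ and $H_z=\mathsf L\Psi_z\mathsf R$. We have $1\le\|r\|_F\le\sqrt n$, $\|\mathsf L\|_F^2\le2^\ell$, and $\|\mathsf R\|_F^2\le n2^\ell$. By Lemma~\ref{lem:hankel} and \eqref{eq:ell}, each of $\mathsf L,\mathsf R,H$ has rank $N$, with nonzero singular values in $[n^{-C},n^C]$. This exponent does not depend on $C_2$.

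If $\|\widehat H-H\|\le\sigma_N(H)/4$, then $\sigma_N(\widehat U^TH\widehat V)\ge\sigma_N(H)/2$. Thus $S_0=\widehat U^T\mathsf L$ has condition number at most $n^{C_1}$, and
\[
(\widehat U^TH_z\widehat V)(\widehat U^TH\widehat V)^{-1}=S_0\Psi_zS_0^{-1}.
\]
Since $\|\Psi_z\|\le s^2\sqrt n$, the required error bound follows once all Hankel matrices are estimated to within $\xi n^{-C}$.

By \eqref{eq:ell} and $\alpha\ge1/s$, these matrices involve at most $n^C$ word probabilities, with coefficients at most $n^C$. By Lemma~\ref{lem:mixing}, conditionally on any past, the probability that a given word starts $t$ steps later is within $4(1-\gamma)^t$ of its stationary value. Summing these bounds over pairs of positions shows that its empirical frequency in $T$ positions has mean squared error at most $C(\ell+1/\gamma)/T$. Markov's inequality and a union bound complete the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:tensor}}

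\begin{proof}
Fix a target $\theta$ of order $p$. We first show by induction that
\begin{equation}
\label{eq:power}
x_j=a_j(\theta+E_j),\qquad a_j\ge2^{-j},\qquad\|E_j\|_\flat\le2\delta.
\end{equation}
By \eqref{eq:norms}, $\mathsf P_\theta E_{j-1}=t\theta$ with $|t|\le4\delta$. Lemma~\ref{lem:good}(c) gives
\[
x_j=a_{j-1}\bigl((1+t)\theta+E'\bigr),\qquad\|E'\|_\flat\le\delta(1+2\delta).
\]
For $\delta\le1/16$, this proves \eqref{eq:power}.

Let $\mathbf M=M_k\cdots M_1$. Equation \eqref{eq:power} gives $\sigma_1(\mathbf M)\ge2^{-k-1}$. Lemma~\ref{lem:good}(c) gives $\sigma_1(\mathbf M)\sigma_2(\mathbf M)\le(2\delta)^k$. Hence $\sigma_2(\mathbf M)\le2\cdot4^{-k}$.

The computed product is $\widehat{\mathbf M}=S_0^{\otimes p}\widetilde{\mathbf M}(S_0^{-1})^{\otimes p}$, where
\[
\|\widetilde{\mathbf M}-\mathbf M\|\le Ck2^kw\xi\le4^{-k}
\]
for large $C_4$. Thus $\sigma_2(\widehat{\mathbf M})\le3n^{3C_1}4^{-k}$. Let $u$ be its leading left singular vector. Every vector $\widehat{\mathbf M}x$ lies within $\sigma_2(\widehat{\mathbf M})\|x\|_F$ of the line through $u$. Take $x=S_0^{\otimes p}\theta$ and change basis back. The distance from $x_k$ to the line through $(S_0^{-1})^{\otimes p}u$ is then at most
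\[
4n^{6C_1+1}4^{-k}\le n^{-2}2^{-k}\le\delta2^{-k},
\]
provided $C_2$ is large. By \eqref{eq:power}, $u$ is a multiple of $S_0^{\otimes p}(\theta+E)$ with $\|E\|_\flat\le3\delta$.

For $\theta_0$, this shows that $u_0$ is a positive multiple of $S_0(\Id+E)S_0^T$, with $E$ symmetric. In particular, $W$ is defined. For some $a'>0$, the map $O_1=a'WS_0(\Id+E)^{1/2}$ is orthogonal, so $\|a'WS_0-O_1\|\le C\delta$.

For $\theta_\pm$, an error $O(\delta)$ in $\|\cdot\|_\flat$ changes the Frobenius norm by a factor $1+O(\delta)$, by \eqref{eq:norms}. The normalization in \eqref{eq:mu} therefore gives signs $\epsilon_\pm$ with
\[
\bigl\|\widehat\mu-O_1^{\otimes3}(\epsilon_+\theta_++i\epsilon_-\theta_-)\bigr\|_\flat\le C\delta.
\]
Since $\mathsf T^{\otimes3}\theta_\pm=\pm\theta_\pm$, the tensor in parentheses equals $(\epsilon_+R)^{\otimes3}\mu_0$ for some $R\in\{\Id,\mathsf T\}$. Set $O=\epsilon_+RO_1^T$ and $a=\epsilon_+a'$. Both claims follow, because $\mu_0^O=(O^T)^{\otimes3}\mu_0$.
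\end{proof}

\subsection{Proof of Proposition~\ref{prop:algebra}}

The next lemma shows that one correction step converts most of the error into a change of basis.

\begin{lemma}
\label{lem:newton}
Let $\mu=(\mu_0+E)^g$, where $g$ is real and $\|E\|_\flat+\|gg^T-\Id\|\le c$. Then
\[
\tfrac12\bigl(\mathcal F(\mu)+\mathcal F(\mu)^\sharp\bigr)=(\mu_0+E')^{(\Id+Z')g},
\]
where $Z'$ is real, $\|Z'\|\le\|E\|_\flat$, and
\[
\|E'\|_\flat\le C\bigl(\|E\|_\flat+\|gg^T-\Id\|\bigr)\|E\|_\flat.
\]
\end{lemma}

\begin{proof}
For an $N\times N$ matrix $\Omega$, define
\[
\mathcal C_\Omega(\nu)(x,x')=\sum_{a,b}\Omega_{ab}\,\nu\Bigl(e_a,\ \nu(\nu(e_b,x),x')-\nu(e_b,\nu(x,x'))\Bigr).
\]
Substitution gives $\mathcal F(\nu^g)=(\nu+\mathcal C_{gg^T}(\nu))^g$.

The cubic map $\mathcal C_\Id$ is the difference of two trilinear contractions, with free indices $b,c,d$:
\[
\sum_{a,i,j}\nu^{(1)}_{abi}\nu^{(2)}_{icj}\nu^{(3)}_{ajd}
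\qquad\text{and}\qquad
\sum_{a,i,j}\nu^{(1)}_{bci}\nu^{(2)}_{aij}\nu^{(3)}_{ajd}.
\]
Both have $\|\cdot\|_\flat$ at most $\prod_t\|\nu^{(t)}\|_\flat$. For the first, the flattening $b\to(c,d)$ is the composition of $b\to(a,i)$, $i\to(c,j)$ and $(a,j)\to d$, each tensored with an identity where needed. The other flattenings follow from the symmetry of this triangular contraction. In the second, $\nu^{(2)}$ and $\nu^{(3)}$ combine into a product of two flattenings, which acts on one index of $\nu^{(1)}$.

Inserting $\Omega$ multiplies these bounds by at most $\|\Omega\|$. Moreover, $\mathcal C_\Omega$ is linear in $\Omega$, and $\mathcal C_\Omega(\mu_0)=0$ by associativity. Up to an error $C(\|E\|_\flat+\|\Omega-\Id\|)\|E\|_\flat$, the tensor $\mathcal C_\Omega(\mu_0+E)$ therefore equals
\[
\sum_ae_a\cdot\bigl[E(e_a,x)\cdot x'+E(e_a\cdot x,x')-e_a\cdot E(x,x')-E(e_a,x\cdot x')\bigr].
\]
Put $Z(x)=\sum_ae_a\cdot E(e_a,x)$. This is a product of two flattenings, so $\|Z\|\le\|E\|_\flat$. By \eqref{eq:casimir}, the last display equals $\partial Z-E$, where
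\[
\partial Z(x,x')=Z(x)\cdot x'+x\cdot Z(x')-Z(x\cdot x').
\]
Thus $\mu_0+E+\mathcal C_{gg^T}(\mu_0+E)$ equals $\mu_0+\partial Z$ up to the stated error.

The operation $\sharp$ preserves $\|\cdot\|_\flat$, fixes $\mu_0$, commutes with real changes of basis, and sends $\partial Z$ to $\partial\overline Z$. Symmetrization therefore replaces $Z$ by $Z'=\operatorname{Re}Z$. Finally, $\|\mu_0^{\Id+Z'}-\mu_0-\partial Z'\|_\flat\le C\|Z'\|^2$, which proves the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:algebra}]
By Lemma~\ref{lem:newton} and induction, after $j$ steps the product is $(\mu_0+E_j)^{g_j}$, where $g_j$ is real and
\[
\|E_j\|_\flat\le2^{-j}\delta',\qquad\|g_j-O\|\le e^{2\delta'}-1.
\]
Let $g$ be the final change of basis and let $\zeta$ be the final error bound. We have $\zeta\le(\eta/n)^{C_4/2}$.

For the exact product $\mu_0^g$, the matrix $\kappa$ equals $g^Tg$. Indeed, left multiplication by $x$ on $\mathbb C^{n\times n}$ has trace $n\tr x$. Hence $\|\kappa-g^Tg\|\le n^C\zeta$. With $O_2=g(g^Tg)^{-1/2}$, we obtain
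\[
\|\nu-\mu_0^{O_2}\|_\flat\le n^C\zeta,\qquad\|O_2-O\|\le C\delta'.
\]

The matrix $O_2x_0$ is standard Gaussian in $\cH$. Its eigenvalues $\lambda_1\ge\cdots\ge\lambda_n$ have density proportional to $\prod_{i<j}(\lambda_i-\lambda_j)^2\exp(-\sum_i\lambda_i^2/2)$. Given the other eigenvalues, the density of $\lambda_1$ on $(\lambda_2,\infty)$ is an increasing function times $\exp(-\lambda_1^2/2)$. The Gaussian factor varies by a bounded ratio on the initial interval of length $1/(1+|\lambda_2|)$. Consequently
\[
\Pr(\lambda_1-\lambda_2\le t)\le Ct\,\E(1+|\lambda_2|)\le Cnt.
\]
The gap is therefore at least $c\eta/n$ with probability at least $1-\eta/4$.

Let $v$ be the leading unit eigenvector of $O_2x_0$. Right multiplication by $O_2x_0$ is Hermitian, and its leading eigenspace is $\{uv^\dagger:u\in\mathbb C^n\}$. By the projector perturbation bound, $V$ is within $n^C\zeta/\eta$ of the isometry $u\mapsto O_2^T(U^\dagger uv^\dagger)$, for some unitary $U$. For this isometry and the exact product $\mu_0^{O_2}$, the returned map is $\Ad(U)O_2$. For large $C_4$, the remaining error $n^C\zeta/\eta$ is at most $n^{-2}\le\delta'$.
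\end{proof}

\subsection{Proof of Proposition~\ref{prop:refine}}

We first choose a correct basis inside the affine space $\Id+\cG^\perp$.

\begin{lemma}
\label{lem:slice}
If $\|S_1-\Id\|\le t\le c$, there is $X$ with $\|X-\I\|\le Ct$ such that $S_*=\Ad(X)S_1$ satisfies $S_*-\Id\in\cG^\perp$ and $\|S_*-\Id\|\le Ct$.
\end{lemma}

\begin{proof}
Define the matrix $b(Z)$ by $|b(Z)\rangle=\Ch(Z)|\I\rangle/n$. Then $b(Z)=0$ exactly when $Z\in\cG^\perp$. Also $b(\Id)=\I$, and $\tr b(Z)$ is real. Under the identification $\Ad(F)=F\otimes\overline F$, the map $b$ is the normalized partial trace. Hence $\|b(Z)\|\le\|Z\|$.

Put $\tau(F)=\tr(F)/n$ and consider matrices $F$ with real trace. The equation $b(\Ad(\I+F)S_1)=\I$ reads
\[
F+\tau(F)\I=-\varphi(F),\qquad
\varphi(F)=\tau(F)F+b\bigl(\Ad(\I+F)(S_1-\Id)\bigr).
\]
Equivalently, $F=-\varphi(F)+\tau(\varphi(F))\I/2$. We have $\|\varphi(0)\|\le t$, and $\varphi$ is $Ct$-Lipschitz on the ball of radius $3t$. The contraction mapping theorem gives a solution in that ball. Take $X=\I+F$.
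\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:refine}]
Propositions~\ref{prop:tensor} and~\ref{prop:algebra} give $a\pi WS_0=S_1^{-1}\Ad(U)R$, with $\|S_1-\Id\|\le C\delta$. Conjugation by $\Ad(U)R$ replaces each Kraus operator $K$ by $UKU^\dagger$, or each by $U\overline KU^\dagger$. This produces an equivalent model and preserves parts (a) and (d) of Lemma~\ref{lem:good}. We use this model from now on, without changing notation. Then $\|S_1A_zS_1^{-1}-\Psi_z\|\le\xi$.

Take $X$ and $S_*$ from Lemma~\ref{lem:slice}, and choose $C_3$ so that $\|S_*-\Id\|\le C_3\delta$. With $\Theta_z=\Ad(X)\Psi_z\Ad(X)^{-1}$,
\begin{equation}
\label{eq:truth}
\|S_*A_zS_*^{-1}-\Theta_z\|\le C\xi.
\end{equation}

\emph{The projectors are close.} Consider any $S$ with $\|S-\Id\|\le C_3\delta$. Every iterate has this property. Up to $O(\xi)$, both $\Theta_y$ and $SA_yS^{-1}$ are obtained from $\Psi_y^\circ$ by left and right multiplication with maps within $C\delta$ of $\Id$. They are therefore within $C\delta$ of $\Psi_y^\circ$ in operator norm. Since $\|\Psi_y^\circ\|_F\le2n/\sqrt w$, they are also within $C\delta n/\sqrt w$ of it in Frobenius norm. The Choi gap is at least $n/(2w)$. If $P_y^*$ projects onto the range of the rank-$w$ matrix $\Ch(\Theta_y)$, we obtain
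\begin{equation}
\label{eq:projectors}
\|P_y(S)-P_y^\circ\|+\|P_y^*-P_y^\circ\|\le C\delta\sqrt w.
\end{equation}
In particular, $\|\widehat\cL-\cL\|\le C\delta\sqrt w=Cc_1/\sqrt w$ on $\cG^\perp$. By Lemma~\ref{lem:good}(d), for small $c_1$ the map $\widehat\cL$ is injective and $\|\widehat\cL^+\|\le2\sqrt w$.

\emph{The residual is nearly linear.} Put $Z=S-S_*$ and $\Delta_y=SA_yS^{-1}-\Theta_y$. For $Z'=ZS_*^{-1}$ and any map $L$,
\[
(\Id+Z')L(\Id+Z')^{-1}-L=(Z'L-LZ')(\Id+Z')^{-1}.
\]
Applying this to $L=S_*A_yS_*^{-1}$ and using \eqref{eq:truth} gives
\begin{equation}
\label{eq:linear}
\|\Delta_y-(Z\Psi_y^\circ-\Psi_y^\circ Z)\|_F\le C\delta\|Z\|_F+Cn\xi.
\end{equation}
Write $P=P_y(S)$, $J_*=\Ch(\Theta_y)$ and $J=J_*+\Ch(\Delta_y)$. By the gap estimate, the leading $w$ eigenvalues of $J$ are also the largest in modulus. Thus $PJ$ is a best rank-$w$ approximation of $J$, and $\|P^\perp J\|_F\le\|\Delta_y\|_F$. By \eqref{eq:projectors},
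\[
\|P^\perp J_*P^\perp\|_F\le\|P^\perp J_*\|_F\,\|P_y^*P^\perp\|\le C\delta\sqrt w\,\|\Delta_y\|_F.
\]
Combine this with \eqref{eq:projectors}, \eqref{eq:linear}, and $\cL Z=\cL\Pi Z$. The result is
\[
\|\Res(S)-\widehat\cL\Pi Z\|_{\rm av}\le C\delta\sqrt w\,\|Z\|_F+Cn\xi.
\]

\emph{The iteration contracts.} Since $\Pi(S-\Id)=S_*-\Id+\Pi Z$, the argument of $\clip$ in \eqref{eq:refine} is within
\[
C\delta w\|Z\|_F+Cn\sqrt w\,\xi
\]
of $S_*-\Id$ in Frobenius norm. Clipping is the Frobenius projection onto a convex set containing $S_*-\Id$, so it cannot increase this distance. Because $\delta w=c_1$ is small, the next iterate $S^+$ satisfies
\[
\|S^+-S_*\|_F\le\tfrac12\|S-S_*\|_F+Cn^2\xi.
\]
The initial distance is at most $n$, so the final distance is at most $Cn^2\xi$. Equation \eqref{eq:truth} and $\|A_z\|\le n^C$ prove the claim for every symbol $z$.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:mixed}}
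\label{app:theorems}

\begin{proof}
Theorem~\ref{thm:main} is the case $\alpha=1$ of Theorem~\ref{thm:mixed}. With probability at least $1-\eta/2$, the conclusions of all four propositions hold. Condition on the data and on $x_0$ in this event. The perturbation $\Xi$ is independent of them.

\emph{Kraus factors.} Step 4 of Algorithm~\ref{alg:sari} finds a nearest positive semidefinite matrix of the allowed rank. It therefore at most doubles the Frobenius error from Proposition~\ref{prop:refine}. For matrices $F,F'$ of the same shape, with $J=FF^\dagger$ and $J'=F'F'^\dagger$,
\[
\min_{V\text{ unitary}}\|F-F'V\|_F^2
=\tr J+\tr J'-2\|\sqrt J\sqrt{J'}\|_1
\le\|\sqrt J-\sqrt{J'}\|_F^2\le\|J-J'\|_1.
\]
The last inequality is due to \citet{powers1970}. Hence the stack $\Lambda$ from Step 5 satisfies
\begin{equation}
\label{eq:stack}
\|\Lambda-\Lambda^*\|_F\le n^C\sqrt\xi\le\sigma,\qquad\Lambda^*_{z,q}=XK'_{z,q}X^{-1},
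\end{equation}
where $(K'_{z,q})$ is equivalent to $\Gamma_\alpha$.

\emph{Normalization and parameter error.} For a stack $\Lambda'$, write $\mathcal D_{\Lambda'}(Y)=\sum_{z,q}\Lambda_{z,q}'^\dagger Y\Lambda'_{z,q}$. The map $\mathcal D_{\Lambda^*}$ fixes $Y_*=(XX^\dagger)^{-1}$. It is similar to $\Phi^T$ through a map of bounded condition number. By Lemma~\ref{lem:mixing}, there is a rank-one projection $\Pi_*$ onto the line through $Y_*$ such that
\[
\|\mathcal D_{\Lambda^*}^t-\Pi_*\|\le n^C(1-\gamma)^t.
\]
Its resolvent is
\[
(\zeta-\mathcal D_{\Lambda^*})^{-1}=\frac{\Pi_*}{\zeta-1}+\sum_{t\ge0}\zeta^{-t-1}(\mathcal D_{\Lambda^*}^t-\Pi_*).
\]
This has norm at most $n^C$ when $|\zeta|\ge1-\gamma/2$ and $|\zeta-1|\ge\gamma/4$.

If $\|\Lambda'-\Lambda^*\|_F\le2\sigma$, then $\|\mathcal D_{\Lambda'}-\mathcal D_{\Lambda^*}\|\le C\sigma$. A Neumann series shows that the perturbed resolvent exists on the same region and differs by at most $n^C\sigma$. Integrating around $|\zeta-1|=\gamma/4$ shows that $\mathcal D_{\Lambda'}$ has a simple real leading eigenvalue $\omega(\Lambda')$, with an eigenvector $Y\in\cH$ satisfying
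\begin{equation}
\label{eq:perron}
|\omega(\Lambda')-1|+\|Y-Y_*\|\le n^C\sigma.
\end{equation}
In particular, $Y$ is positive definite. The returned operators do not depend on the scale of $Y$, and
\[
\sum_{z,q}\widehat K_{z,q}^\dagger\widehat K_{z,q}=\omega^{-1}Y^{-1/2}\mathcal D_{\Lambda'}(Y)Y^{-1/2}=\I.
\]
Since $Y_*^{1/2}X$ is unitary, \eqref{eq:stack} and \eqref{eq:perron} give $\operatorname{dist}(\widehat\Gamma,\Gamma_\alpha)\le n^C\sigma\le\varepsilon$.

\emph{Likelihood.} We use the subharmonicity method of \citet{herman1983}. For any stack $\Lambda'$, define
\[
p_{\Lambda'}(z_1,\ldots,z_T)=\sum_{q_1,\ldots,q_T}\|\Lambda'_{z_T,q_T}\cdots\Lambda'_{z_1,q_1}\|_F^2.
\]
This function is submultiplicative under concatenation. Let $P$ be the stationary law of $\Gamma_\alpha$, and let $h_P$ be its entropy rate. By subadditivity, the limit
\[
h(\Lambda')=\lim_{T\to\infty}T^{-1}\E_P\log p_{\Lambda'}(z_1,\ldots,z_T)\in[-\infty,\infty)
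\]
exists. It is unchanged by a common similarity of the blocks. Multiplying the stack by $t>0$ adds $2\log t$ to it.

A valid HQMM $\widehat\Gamma$ started from $\I/n$ has word probabilities $p_{\widehat\Gamma}/n$. If $\widehat\Gamma$ is the normalization of $\Lambda'$, then
\begin{equation}
\label{eq:kl}
0\le\mathrm{KL}(\Gamma_\alpha\,\|\,\widehat\Gamma)=-h_P-h(\Lambda')+\log\omega(\Lambda').
\end{equation}
Since $\rho_\infty\preceq\I$, we have $p_{\Gamma_\alpha}\ge P$. Thus $h(\Lambda^*)=h(\Gamma_\alpha)\ge-h_P$.

First consider the ideal perturbation $\Lambda^*+\sigma\Xi$. For a fixed word and fixed $\Xi$, the function $\zeta\mapsto\log p_{\Lambda^*+\zeta\Xi}$ is the logarithm of a sum of squared moduli of polynomials. It is therefore subharmonic or identically $-\infty$. The law of $\Xi$ is invariant under multiplication by a phase, so
\[
\E_\Xi\log p_{\Lambda^*+\sigma\Xi}\ge\log p_{\Lambda^*}
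\]
for every word. The quantities $T^{-1}\log p_{\Lambda^*+\sigma\Xi}$ are bounded above uniformly in $T$, the word, and $\Xi$. The reverse Fatou lemma gives $\E_\Xi h(\Lambda^*+\sigma\Xi)\ge-h_P$. By \eqref{eq:perron} and \eqref{eq:kl}, the divergence of the ideal output is nonnegative and has expectation at most $n^C\sigma$. It exceeds $\varepsilon$ with probability at most $n^C\sigma/\varepsilon\le\eta/4$.

The algorithm uses $\Lambda+\sigma\Xi$ instead. Uniform distributions on two balls of radius $\sigma$ in $\mathbb R^d$, with centers at distance $t$, differ by at most $dt/\sigma$ in total variation. Here $d\le n^C$, so \eqref{eq:stack} bounds this difference by $n^C\sqrt\xi/\sigma\le\eta/4$. The total failure probability is at most $\eta$.

\emph{Cost.} The sequence length is $n^C/(\eta\xi^2)=\poly(n,1/\varepsilon,1/\eta)$. After counting words, the algorithm performs polynomially many operations on matrices of size at most $n^C$. This proves both theorems.
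\end{proof}

\end{document}
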